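\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Crit}{\mathrm{Crit}}
\DeclareMathOperator{\dist}{dist}

\title{Noether's Annealing: Without Weight Decay, the SGD Loss of Fully Weight-Normalized ReLU Networks Converges at Every Learning Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Normalization makes the loss of a network invariant to the scale of each filter, and gradient descent breaks this symmetry. Tanaka and Kunin argued that the breaking acts as an adaptive optimizer that stabilizes training. Existing convergence guarantees for this mechanism assume a smooth loss, which excludes ReLU. Here we remove that assumption. Take a ReLU network of any depth and width in which every trainable parameter belongs to a weight-normalized filter. Train it on a finite data set by heavy-ball SGD, from rest, with independent minibatches and no weight decay. We prove that for \emph{every} initialization, \emph{every} constant learning rate and \emph{every} momentum $\beta\in[0,1]$, the training loss converges almost surely to a critical value, with criticality understood in the sense of backpropagation. The frictionless case $\beta=1$ is included, and the conclusion can fail for each $\beta>1$. For exact batch normalization, the result holds on runs whose normalizers stay away from zero. The main tool is a convergence theorem for nonsmooth tame losses whose parameter blocks move on any number of unrelated time scales. It also shows that the loss of coordinatewise AdaGrad converges on bounded runs. All results are asymptotic and give no rate.
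\end{abstract}

A constant learning rate should not let a ReLU network settle. The gradient need not become small near a kink, and minibatch noise need not become small near a minimum. Convergence theorems for general deep ReLU networks therefore impose a decreasing learning rate, and usually assume bounded weights as well \cite{davis,bp,le}. In this paper we show that a broken symmetry can do the work of both assumptions.

\textbf{Symmetry breaking as a learning rate schedule.}
Tanaka and Kunin \cite{tk} observed that the kinetic energy of gradient descent does not share the scale symmetry of a normalized loss. They called this \emph{kinetic symmetry breaking} (KSB). In a continuous-time model they derived the resulting motion of the filter norms, an instance of \emph{Noether's learning dynamics} (NLD), and found that it has the form of an adaptive learning rate. They proposed that this mechanism underlies the stability of modern networks. Does it in fact make training converge? For smooth losses there are positive answers \cite{all,robust}. They use a descent lemma, which is false for ReLU networks.

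\textbf{One clock per filter.}
The difficulty is that each filter writes its own schedule. A filter that receives persistent noise has an effective learning rate of order $t^{-1/2}$. A filter that receives rare or small gradients anneals more slowly, or not at all. The ratios of these rates can diverge, and their order can keep changing. The usual analysis of nonsmooth SGD compares the iterates with a single differential inclusion, and this requires a single clock. We show that the loss converges however the clocks are related.
\begin{itemize}[leftmargin=4em,itemsep=1pt]
\item[\textbf{Sec.~\ref{sec:setting}.}] \textbf{From smooth to tame losses.} We describe normalized networks by the properties that backpropagation actually has.
\item[\textbf{Sec.~\ref{sec:nld}.}] \textbf{NLD holds exactly in discrete time.} It survives kinks and noise, and bounds each filter's schedule from both sides.
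\item[\textbf{Sec.~\ref{sec:scales}.}] \textbf{A tame loss converges under descent on many time scales.} We assume no relation between the scales and no uniqueness of the fast equilibria.
\item[\textbf{Sec.~\ref{sec:main}.}] \textbf{KSB makes the loss converge.} For fully weight-normalized networks started from rest without weight decay, this holds at every learning rate and every momentum in $[0,1]$.
\end{itemize}
Complete proofs are in the Supplementary Information (SI).

\section{From smooth to tame losses}
\label{sec:setting}

\textbf{Tame losses.}
Throughout, \emph{definable} refers to a fixed o-minimal expansion of the real field \cite{vdd}. One such structure contains every function built in finitely many steps from arithmetic, maxima, square roots, exponentials and logarithms \cite{wilkie}. It therefore contains the square and cross-entropy losses of ReLU networks on finite data sets.

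Let $\Omega\subset\R^N$ be open and let $f:\Omega\to\R$ be locally Lipschitz. Following Bolte and Pauwels \cite{bp}, a \emph{conservative field} for $f$ is a locally bounded set-valued map $D$, with closed graph and nonempty values, such that every absolutely continuous curve $x(u)$ in $\Omega$ satisfies
\begin{equation}
\label{eq:chain}
\tfrac{d}{du}f(x(u))=\langle g,x'(u)\rangle\qquad\text{for almost every $u$ and all } g\in D(x(u)).
\end{equation}
We call $(f,D)$ a \emph{tame loss} if, in addition, $f$ and $D$ are definable and $D$ has convex values. Its critical set is $\Crit=\{x:0\in D(x)\}$, and $f(\Crit)$ is its set of critical values.

Two examples from \cite{bp} matter here. The Clarke subdifferential $\partial f$ of a locally Lipschitz definable function is such a field. So is a field containing the output of backpropagation through any finite composition of locally Lipschitz definable operations. The second field can be larger than the first at kinks.

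\textbf{Scale symmetry.}
Split the parameters into filters $q=(q_1,\dots,q_B)$, with norms $r_b=|q_b|$ and directions $\theta_b=q_b/r_b$. We say that $f$ is \emph{scale invariant} if no filter vanishes on $\Omega$, and both $\Omega$ and $f$ are unchanged when any filter is multiplied by a positive number. Then $f(q)=f(\theta)$.

For weight normalization \cite{wn} with all gains frozen, $\Omega$ consists of all $q$ with nonzero filters. We call such a network \emph{fully weight-normalized}; a bias can be treated as one more coordinate of its filter. For batch normalization \cite{bn} with no constant added to the variance, $\Omega$ also excludes the points where a batch variance vanishes. In both cases, all parameters outside the scale-invariant filters are held fixed, as in \cite{la,lla,lobacheva}.

\textbf{The learning rule.}
Let $G_t$ be the stochastic gradient evaluated at the directions $\theta_t$. The gradient of filter $b$ at $q_t$ is then $G_{b,t}/r_{b,t}$. Heavy-ball SGD from rest is
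\begin{equation}
\label{eq:sgd}
q_{b,t+1}=q_{b,t}+\beta\,(q_{b,t}-q_{b,t-1})-\eta\,\frac{G_{b,t}}{r_{b,t}},\qquad q_{-1}=q_0\in\Omega .
\end{equation}
Write $\cF_t$ for the history before $G_t$ is drawn. We use only the following properties:
\begin{align}
&g_t:=\E[G_t\mid\cF_t]\in D(\theta_t),\qquad |G_t|\le L(\theta_t)\ \text{ for a locally bounded function } L, \label{eq:oracle}\\
&\langle G_{b,t},\theta_{b,t}\rangle=0\quad\text{for every filter } b. \label{eq:perp}
\end{align}
Backpropagation through the networks above has these properties, with independent minibatches of any size or with the full batch.

\section{Noether's learning dynamics in discrete time}
\label{sec:nld}

\textbf{An exact law for the norm.}
Fix a filter and drop its index. Put $p_t=q_{t+1}-q_t$ and $\rho_t=r_{t+1}^2-r_t^2$. Equation~\eqref{eq:perp} gives $\langle p_t,q_t\rangle=\beta\langle p_{t-1},q_t\rangle$. We also have $\rho_t=2\langle p_t,q_t\rangle+|p_t|^2$ and $\rho_{t-1}=2\langle p_{t-1},q_t\rangle-|p_{t-1}|^2$. Hence
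\begin{equation}
\label{eq:nld}
\rho_t=\underbrace{\beta\rho_{t-1}}_{\text{damped charge}}+\underbrace{|p_t|^2+\beta|p_{t-1}|^2}_{\text{kinetic asymmetry}} .
\end{equation}
This is the discrete counterpart of the NLD of \cite{tk}. It shows that $r_t$ never decreases, a fact due to Li and Arora \cite{la}. In particular no filter can reach zero. No derivative of $f$ was used, so kinks and noise play no role.

For $\beta<1$ and bounded $G_t$, we show in SI Sec.~\ref{si:damped} that \eqref{eq:nld} implies
\begin{equation}
\label{eq:adagrad}
\eta^2|G_t|^2\;\le\; r_{t+1}^4-r_t^4\;\le\; C .
\end{equation}
Thus $r^4$ accumulates squared gradients, as predicted in \cite{tk}. The effective learning rate is $\gamma_t=\eta/((1-\beta)r_t^2)$. By the lower bound, either the gradients of the filter die out or $\gamma_t\to0$. By the upper bound, $\gamma_t$ varies slowly and stays above a multiple of $t^{-1/2}$.

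\textbf{Expansion acts as friction.}
At $\beta=1$ there is no damping, and a second mechanism appears. It is easiest to see in continuous time. Substitute $q(t)=t\,Q(\log t)$ in $\ddot q=-\eta\nabla f(q)$. Scale invariance gives $\nabla f(q)=\nabla f(Q)/t$, so
\[
Q''+Q'=-\eta\nabla f(Q).
\]
Frictionless motion is therefore damped motion in logarithmic time, with the energy carried away by the growing norms. SI Sec.~\ref{si:free} proves the version that we need for the noisy, nonsmooth iteration.

\section{Descent on many time scales}
\label{sec:scales}

This section is deterministic and does not use scale invariance. Let $(f,D)$ be a tame loss, and split the coordinates into blocks $b=1,\dots,B$. Consider points $x_k$ in a compact set $K\subset\Omega$ and bounded vectors $g_k$ with the following properties.
\begin{itemize}[leftmargin=3em]
\item[(H1)] $x_{k+1}-x_k\to0$, and every limit point $(x,g)$ of $(x_k,g_k)$ has $g\in D(x)$.
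\item[(H2)] Each block is assigned one of two types. A \emph{resting} block has $g_{b,k}\to0$. An \emph{annealing} block has positive rates $\gamma_{b,k}\to0$ such that $1/\gamma_{b,k+1}-1/\gamma_{b,k}\to0$ and, for every $S>0$,
\begin{equation}
\label{eq:track}
\max_{0\le\ell\le S/\gamma_{b,k}}\Big|x_{b,k+\ell}-x_{b,k}+\gamma_{b,k}\sum_{j=k}^{k+\ell-1}g_{b,j}\Big|\longrightarrow0\qquad(k\to\infty).
\end{equation}
\end{itemize}
Condition~\eqref{eq:track} says that a block follows its own gradient on its own clock. Nothing relates one clock to another.

\begin{theorem}[Descent on many time scales]
\label{thm:scales}
Assume (H1) and (H2).
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item The sequence $f(x_k)$ converges.
\item Suppose also that $\inf_{k\ge1}\sqrt k\,\gamma_{b,k}>0$ for each annealing block and that $\sum_{k\le n}|x_{k+1}-x_k|^2=O(\log n)$. Then the limit is a critical value, and
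\begin{equation}
\label{eq:log}
\frac1{\log n}\sum_{k=1}^n\frac{\dist(x_k,\Crit)}{k}\longrightarrow0 .
\end{equation}
\item Suppose that all blocks are resting, or that all are annealing with bounded ratios $\gamma_{b,k}/\gamma_{b',k}$ and $|x_{k+1}-x_k|=O(\gamma_{1,k})$. Then every limit point of $x_k$ is critical.
\end{enumerate}
\end{theorem}

\textbf{Why the loss cannot rise.}
Seen on a slow clock, the fast blocks need not trace any curve. They may oscillate across kinks, wander through a continuum of equilibria, or jump between branches. We therefore discard their positions. We keep only the slow coordinates $y$, the loss value $v$, and the time-averaged slow gradient $\xi$.

The triple $(y,v,\xi)$ turns out to lie in a definable set on which $dv=\langle\xi,dy\rangle$. We call such a set a \emph{front}. Eliminating an equilibrated block maps fronts to fronts, and so does averaging over time. We can thus remove the clocks one at a time, starting with the fastest. At each stage the remaining blocks move against $\xi$, so $v$ cannot increase. SI Secs.~\ref{si:fronts} and~\ref{si:scales} carry out this induction.

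\section{Kinetic symmetry breaking makes the loss converge}
\label{sec:main}

NLD supplies the hypotheses of Theorem~\ref{thm:scales}. This gives our main result.

\begin{theorem}[Noether's annealing]
\label{thm:main}
Let $(f,D)$ be a tame, scale-invariant loss with any number of filters. Run \eqref{eq:sgd} under \eqref{eq:oracle} and \eqref{eq:perp}, with any $q_0\in\Omega$, any $\eta>0$ and any $\beta\in[0,1]$. The following hold almost surely on the event that the directions $\theta_t$ stay in a compact subset of $\Omega$.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item The loss $f(q_t)$ converges to a critical value.
\item The directions approach the critical set in the averaged sense \eqref{eq:log}, where $x_k=\theta_k$ if $\beta<1$ and $x_k=\theta_{2^k}$ if $\beta=1$.
\item If the ratios $r_{b,t}/r_{b',t}$ stay bounded, for instance if $B=1$, then every limit point of $\theta_t$ is critical.
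\end{enumerate}
For a fully weight-normalized network the event always occurs, because $\Omega$ contains the whole product of unit spheres.
\end{theorem}

The proof uses the inclusion $g_t\in D(\theta_t)$ only path by path, through (H1). On runs that land exactly on a kink only finitely often, so that $g_t\in\partial f(\theta_t)$ eventually, the conclusions therefore hold for Clarke critical points.

The next proposition shows that both the symmetry breaking and the bound on the momentum are needed. Its first part concerns the ablation of \cite{all,tk}, which resets the norm after each step.

\begin{proposition}
\label{prop:sharp}
Consider one filter in $\R^2$ with polar angle $\varphi$, exact gradients, and $D=\partial f$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item Let $f=|\sin\varphi|$ and $\beta=0$, and reset the norm to $1$ after each step. For every $\eta>0$ there is a run whose loss stays at a noncritical value.
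\item Let $f=\cos\varphi$, $r_0=1$ and $\varphi_0=\pi/4$. For every $\beta>1$ and all small enough $\eta$, the loss along \eqref{eq:sgd} converges to a noncritical value.
\end{enumerate}
\end{proposition}

Finally, the analogy of \cite{tk} can be read in the other direction, to give a result about an explicit adaptive optimizer \cite{adagrad}.

\begin{corollary}
\label{cor:ada}
Let $(f,D)$ be any tame loss on $\R^N$, and let $G_t$ satisfy \eqref{eq:oracle} with $x_t$ in place of $\theta_t$. For any $\eta,\epsilon>0$, consider coordinatewise AdaGrad,
\[
x_{i,t+1}=x_{i,t}-\eta\,G_{i,t}\Big(\epsilon+\sum_{j\le t}G_{i,j}^2\Big)^{-1/2}.
\]
Almost surely on the event that $x_t$ is bounded, $f(x_t)$ converges to a critical value and \eqref{eq:log} holds.
\end{corollary}

\section{Related works and future directions}

\textbf{Automatic tuning by normalization.}
The link between weight normalization and adaptive step sizes goes back to \cite{wn,wngrad}. Arora, Li and Lyu \cite{all} proved rates for the smallest gradient along a run, at any learning rate for the scale-invariant parameters. They assume bounded second derivatives and use no momentum. Li et al.~\cite{robust} treated smooth losses with weight decay. Theorem~\ref{thm:main} allows kinks and momentum, and controls the whole loss sequence. Unlike those works, it gives no rate, and finding one is a natural next step. We exclude weight decay because it can prevent convergence \cite{la} and produces sustained oscillations or repeated instabilities \cite{lla,lobacheva}. We also do not treat trainable gains.

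\textbf{Nonsmooth stochastic optimization.}
Davis et al.~\cite{davis} and Bolte and Pauwels \cite{bp} proved that bounded runs of SGD on tame losses approach the critical set. They use one vanishing step size and the differential inclusion method \cite{bhs}. Extensions to momentum \cite{le} and to Adam-type methods \cite{xiao} also impose vanishing steps. With a constant step, criticality is obtained in the limit where that step tends to zero \cite{bianchi}. Classical two-time-scale theory assumes a unique stable equilibrium for the fast variable \cite{borkar}, which neural networks do not have. We know of no earlier result for tame losses with arbitrary time scales. It remains open whether every limit point is critical when the filter norms are not comparable. We also do not prove that the directions converge to a single point.

\textbf{Tame geometry.}
Fronts are a definable version of the isotropic sets of contact geometry. Lemma~\ref{lem:front}(b) adapts the projection formulas of \cite{bdls,bp}. Eliminating one block is close to Pauwels' conservative formula for partially optimized functions \cite{ridge}, and the use of a level crossing to rule out ascent is in the spirit of \cite{davis}. Our contribution is to iterate elimination and averaging along an actual trajectory, keeping the loss value as a coordinate so that all branches of equilibria are handled together. The method may also apply to matrix preconditioners, whose fast and slow directions rotate during training.

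\textbf{Learning without friction.}
Damping is usually regarded as necessary for momentum methods to converge \cite{tk,ecd}, and energy-conserving optimizers avoid it by changing the Hamiltonian \cite{ecd,sks}. In scattering theory, Herbst \cite{herbst} showed that escaping Newtonian orbits in a smooth potential of degree zero approach critical directions. The case $\beta=1$ of Theorem~\ref{thm:main} is a counterpart for learning, with finite steps, noise, kinks and many filters. Its clock is $\log t$, so we do not propose it as a practical optimizer.

\section{Conclusion}
Tanaka and Kunin proposed that a broken scale symmetry stabilizes learning. For fully weight-normalized ReLU networks trained from rest without weight decay, we have proved a precise form of this proposal. The filters generate their own schedules, and these suffice for the loss to converge to a critical value at every constant learning rate and every momentum in $[0,1]$.

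\clearpage
\appendix
\part*{Supplementary Information}

\section{The geometry of fronts}
\label{si:fronts}

We use the following standard facts \cite{vdd}.
\begin{itemize}[itemsep=0pt]
\item A definable subset of $\R$ is a finite union of points and intervals.
\item A definable family of nonempty sets has a definable selection.
\item A definable set splits into finitely many $C^1$ cells, on each of which a given definable map is $C^1$. Each cell is an embedded submanifold with a definable $C^1$ chart.
\item Taking the closure preserves dimension, and a definable subset of full dimension in a cell has relative interior.
\end{itemize}
In particular, a definable curve in the image of a definable set under a definable map lifts to a definable curve in that set. The lift is $C^1$ away from finitely many points.

A \emph{front} is a compact definable set $\cR\subset\R^n\times\R\times\R^n$, with $n\ge0$, such that $v'=\langle\xi,y'\rangle$ along every definable $C^1$ curve $(y,v,\xi)$ in $\cR$. By continuity, it suffices to check this at almost every point of the curve. The \emph{fibers} of $\cR$ are the sets $\cR(y,v)=\{\xi:(y,v,\xi)\in\cR\}$. Its \emph{base} is the set of $(y,v)$ with nonempty fiber. If the coordinates split as $(z,y)$, then \emph{eliminating} $z$ produces the set
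\[
\{(y,v,\xi):\ ((z,y),v,(0,\xi))\in\cR\ \text{ for some } z\}.
\]

\begin{lemma}
\label{lem:front}
Let $\cR$ be a front.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item For each $y$, only finitely many points $(y,v)$ lie in the base.
\item The base has a finite partition into definable $C^1$ submanifolds, called pieces, with the following property. If $(\dot y,\dot v)$ is tangent at $(y,v)$ to the piece containing that point, then $\dot v=\langle\xi,\dot y\rangle$ for every $\xi\in\cR(y,v)$.
\item Fronts are preserved by finite unions, by elimination, and by replacing every fiber with its convex hull.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Otherwise these values of $v$ contain an interval. Lifting the curve $v\mapsto(y,v)$ to $\cR$ gives $1=\langle\xi,0\rangle$.

(b) We partition each definable subset of the base, by induction on its dimension. It suffices to treat one cell $M$. Let $M'\subset M$ be the definable set of points where the identity fails for some $\xi$ in the fiber and some tangent vector of $M$. If $M$ is a point, then $M'$ is empty.

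Suppose $\dim M'=\dim M$. On some open subset of $M$ there are then a fixed coordinate vector field of the chart and a definable $C^1$ selection $\xi$ for which the identity fails. A coordinate line, together with $\xi$, contradicts the definition of a front. Hence $\dim M'<\dim M$. Keep $M\setminus\overline{M'}$ as a piece, which is open in $M$, and apply the induction hypothesis to $M\cap\overline{M'}$.

(c) All three operations preserve compactness and definability; for convex hulls this follows from Carath\'eodory's theorem. A definable curve in a finite union stays in one member on each of finitely many subintervals. A curve in an eliminated set lifts to $\cR$, where $v'=\langle0,z'\rangle+\langle\xi,y'\rangle$. Finally, taking convex hulls changes neither the base nor the identity in (b), and a definable curve in the base stays in one piece on each of finitely many subintervals.
\end{proof}

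We will find tangent vectors using an elementary observation.
\begin{itemize}[leftmargin=2.5em]
\item[$(*)$] If an interval is partitioned into finitely many sets, then all but countably many of its points are limits from the right of other points of the same set.
\end{itemize}
Indeed, the exceptional points of one set are the left endpoints of disjoint open intervals.

\section{Proof of Theorem~\ref{thm:scales}}
\label{si:scales}

\subsection{Windows and their fronts}

Enlarge $K$ to a finite union of closed balls in $\Omega$, so that it is definable. By \eqref{eq:chain}, the set $\{(x,f(x),g):x\in K,\ g\in D(x)\}$ is a front. Let $F_0$ be the set of resting blocks. Eliminate these blocks from this front and take convex hulls of the fibers. Call the result $\cR_{F_0}$.

For a set of blocks $F\supsetneq F_0$, define $\cR_F$ recursively. For each $F'$ with $F_0\subseteq F'\subsetneq F$, eliminate $F\setminus F'$ from $\cR_{F'}$. Take the union of these sets, and then take convex hulls of the fibers. By Lemma~\ref{lem:front}(c), $\cR_F$ is a front over the coordinates outside $F$, with compact convex fibers.

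A \emph{window sequence} consists of integer intervals $I_n=[s_n,s_n+\ell_n]$ with $s_n,\ell_n\to\infty$. We pass to subsequences so that all the limits below exist. The \emph{speed} of an annealing block is $\lambda_b=\lim\gamma_{b,s_n}\ell_n\in[0,\infty]$, and a resting block has speed $\infty$. The \emph{fast set} is $F=\{b:\lambda_b=\infty\}$. The remaining blocks are \emph{slow}.

By (H2), $1/\gamma_{b,k}$ varies by $o(\ell_n)$ on $I_n$. Thus $\gamma_{b,k}\ell_n\to\lambda_b$ uniformly for $k\in I_n$. In particular, the fast set of a sequence of subwindows is contained in $F$.

By the Arzel\`a--Ascoli theorem, the sums $\ell_n^{-1}\sum_{s_n\le k<s_n+u\ell_n}g_k$ converge uniformly in $u\in[0,1]$ to a Lipschitz function $A(u)$. Write $a(u)$ for its slow components. By \eqref{eq:track}, the slow coordinates of $x_{s_n+\lfloor u\ell_n\rfloor}$ converge uniformly to
\begin{equation}
\label{eq:slow}
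y(u)=y(0)-\Lambda a(u),
\end{equation}
where $\Lambda$ multiplies slow block $b$ by $\lambda_b\ge0$.

The sequence is \emph{flat at $v$} if $f(x_k)\to v$ uniformly on $I_n$. It is \emph{ascending} if $\liminf\,[f(x_{s_n+\ell_n})-f(x_{s_n})]>0$. By (H1), intervals with $s_n\to\infty$ and this last property automatically have $\ell_n\to\infty$.

\subsection{The loss converges}

If $f(x_k)$ did not converge, there would be an ascending sequence. Part (a) therefore follows from the next lemma.

\begin{lemma}
\label{lem:induction}
Consider a window sequence with fast set $F$.
\begin{enumerate}[label=(\Roman*),itemsep=1pt]
\item If it is flat at $v$, then $y(u)$ is a constant $y$, and $a(1)\in\cR_F(y,v)$.
\item It is not ascending.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $F$, and assume both claims for all fast sets strictly contained in $F$. Each step below applies to every window sequence with fast set $F$.

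\emph{Step 1: short windows.}
For $k\in I_n$, let $J(k)=[k,k+m(k)]$, where
\[
m(k)=\max_{b\in F\setminus F_0}\lceil1/\gamma_{b,k}\rceil ,
\]
and $m(k)=1$ if $F=F_0$. Then $m(k)=o(\ell_n)$ uniformly. By the mean over $J(k)$ we mean the average over its first $m(k)$ indices. For any choice of $k_n\in I_n$ we claim:
\begin{itemize}[leftmargin=3em,itemsep=1pt]
\item[(1a)] $\max_{k\in J(k_n)}f(x_k)\le f(x_{k_n})+o(1)$.
\item[(1b)] Suppose $f\to v$ uniformly on $J(k_n)$, and the coordinates of $x_{k_n}$ outside $F$ tend to $y$. Then every limit point of the mean over $J(k_n)$ of the components of $g_k$ outside $F$ lies in $\cR_F(y,v)$. In particular, this fiber is nonempty.
\end{itemize}
If $F=F_0$, both claims follow from (H1) and from $g_{b,k}\to0$ for $b\in F_0$.

Otherwise $J(k_n)$ is a window sequence. Its speeds are $0$ outside $F$ and at least $1$ on $F$, and one speed on $F$ equals $1$. Its fast set $F'$ is therefore strictly contained in $F$. A failure of (1a) would give an ascending sequence with fast set contained in $F'$, which the induction hypothesis excludes. For (1b), apply (I) to $J(k_n)$. The blocks of $F\setminus F'$ do not move and have finite positive speed, so their mean gradients vanish by \eqref{eq:slow}. Eliminating these blocks from $\cR_{F'}$ gives (1b).

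\emph{Step 2: averaging.}
Suppose that $I_n$ is flat at $v$ and that $y(u)$ is a constant $y$. Tile $I_n$ by consecutive short windows, leaving a remainder of length $o(\ell_n)$. Apply (1b) to the worst tile for each $n$. It shows that the means over all the tiles are uniformly within $o(1)$ of the compact convex set $\cR_F(y,v)$. Hence $a(1)\in\cR_F(y,v)$.

\emph{Step 3: local averaging.}
We no longer assume flatness. Let $u_i\downarrow u$ with $u_i>u$. For each $i$, let $I_n^i\subset I_n$ be subwindows whose rescaled positions converge to $[u,u_i]$. Suppose that
\begin{equation}
\label{eq:locflat}
\lim_{i\to\infty}\limsup_{n\to\infty}\max_{k\in I_n^i}|f(x_k)-v|=0 .
\end{equation}
We claim that every limit point of $(a(u_i)-a(u))/(u_i-u)$ lies in $\cR_F(y(u),v)$.

Choose $n(i)$ growing fast enough. Then the diagonal sequence $I^i_{n(i)}$ has fast set $F$, is flat at $v$, and has slow coordinates converging uniformly to $y(u)$. Its mean slow gradient is within $1/i$ of the difference quotient. Step 2 now proves the claim.

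\emph{Step 4: proof of (I).}
Let $I_n$ be flat at $v$. By Step 3, $(y(u),v)$ lies in the base of $\cR_F$ for every $u<1$, and $a'(u)\in\cR_F(y(u),v)$ wherever the derivative exists. By $(*)$, for almost every $u$ the vector $(y'(u),0)$ is tangent to the piece containing $(y(u),v)$. Lemma~\ref{lem:front}(b) and \eqref{eq:slow} give
\[
0=\langle a'(u),y'(u)\rangle=-\langle a'(u),\Lambda a'(u)\rangle .
\]
Thus $y'=-\Lambda a'=0$ almost everywhere, and $y$ is constant. Step 2 completes the proof of (I).

\emph{Step 5: there is no sudden ascent.}
Suppose that $I_n$ is ascending. After passing to a subsequence, there are levels $c_-<c_+$ such that $f<c_-$ at the left endpoint and $f>c_+$ at the right endpoint. For $c\in(c_-,c_+)$, let $k_n(c)$ be the last $k\in I_n$ with $f(x_k)\le c$. Then $f(x_{k_n(c)})\to c$ by (H1). The index $k_n(c)$ is nondecreasing in $c$. By Helly's selection theorem, we may assume that $(k_n(c)-s_n)/\ell_n\to u(c)$ for every $c$, with $u(\cdot)$ nondecreasing.

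By (1a), we have $f\le c+o(1)$ on $J(k_n(c))$. For large $n$ this short window therefore ends before $I_n$ does. By the definition of $k_n(c)$, we have $f>c$ on it after its first point. So $f\to c$ uniformly on it, and (1b) shows that
\begin{equation}
\label{eq:curve}
P(c):=\big(y(u(c)),\,c\big)\ \text{ lies in the base of $\cR_F$ for every } c\in(c_-,c_+).
\end{equation}
If $y$ were constant, this would contradict Lemma~\ref{lem:front}(a). We have thus shown that no ascending sequence has both fast set $F$ and constant $y$.

For the given sequence, define
\[
\omega(\varepsilon)=\limsup_{n\to\infty}\ \max\{f(x_{k'})-f(x_k):\ k,k'\in I_n,\ 0\le k'-k\le\varepsilon\ell_n\}.
\]
Then $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. Otherwise a diagonal choice would give ascending subwindows of length $o(\ell_n)$. Their speeds outside $F$ would be zero. Their fast set would then be smaller than $F$, or equal to $F$ with constant $y$. Both cases have been excluded.

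\emph{Step 6: there is no gradual ascent.}
We continue with the ascending sequence of Step 5. A monotone function is differentiable almost everywhere. By $(*)$, we can therefore choose a level $c$ at which $u'(c)$ exists and is finite, together with levels $c_i\downarrow c$ such that every $P(c_i)$ lies in the same piece as $P(c)$. Put $u_i=u(c_i)$.

If $u_i=u(c)$ for infinitely many $i$, then $(0,1)$ is tangent to that piece. This contradicts Lemma~\ref{lem:front}(b). So assume $u_i>u(c)$, and let $I_n^i=[k_n(c),k_n(c_i)]$. On these windows,
\[
c-o(1)\le f\le c+\omega\big(2(u_i-u(c))\big)+o(1).
\]
Hence \eqref{eq:locflat} holds with $v=c$. By Step 3, along a subsequence the difference quotients of $a$ converge to some $\xi\in\cR_F(P(c))$. By \eqref{eq:slow},
\[
\frac{P(c_i)-P(c)}{c_i-c}\longrightarrow\big(-u'(c)\Lambda\xi,\ 1\big).
\]
This vector is tangent to the piece. Lemma~\ref{lem:front}(b) gives $1=-u'(c)\langle\xi,\Lambda\xi\rangle\le0$, a contradiction. This proves (II).
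\end{proof}

\subsection{Criticality}

\begin{lemma}
\label{lem:crit}
Suppose that a window sequence has all speeds positive, and that
\[
\sup_n\ \ell_n\sum_{k=s_n}^{s_n+\ell_n-1}|x_{k+1}-x_k|^2<\infty .
\]
Then every limit point of $x_{s_n}$ is critical.
\end{lemma}

\begin{proof}
The piecewise linear interpolants, rescaled to $[0,1]$, have derivatives bounded in $L^2$. Along a subsequence they converge uniformly to an absolutely continuous curve $x(u)$ in $K$ that starts at the given limit point. By part (a), $f$ is constant on this curve. By (H1), the vectors $g_k$ at rescaled times near $u$ lie near the compact convex set $D(x(u))$ when $n$ is large. Hence $A'(u)\in D(x(u))$ almost everywhere.

Every fast block has $A_b\equiv0$. This is clear for a resting block. For an annealing one, tile $I_n$ by windows of length $\lceil1/\gamma_{b,k}\rceil=o(\ell_n)$. By uniform convergence to a continuous curve, the block moves by $o(1)$ on each tile. Its mean gradient on each tile is then $o(1)$ by \eqref{eq:track}.

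Every slow block has $x_b'=-\lambda_bA_b'$ with $\lambda_b>0$. The chain rule \eqref{eq:chain} gives $0=-\sum_{b\notin F}\lambda_b|A_b'|^2$ almost everywhere. Thus $0=A'(u)\in D(x(u))$ for almost every $u$. Since the graph of $D$ is closed, $0\in D(x(0))$.
\end{proof}

\emph{Proof of part (b).}
Fix $M>0$, and call $k$ \emph{good} if $\sum_{j=k}^{k+\lceil\sqrt k\rceil-1}|x_{j+1}-x_j|^2\le M/\sqrt k$. The windows $[k,k+\lceil\sqrt k\rceil]$ have positive speeds by assumption. By Lemma~\ref{lem:crit}, every limit point along good times is critical.

A given $j$ occurs in the sums of at most $\sqrt j+1$ values of $k$, all of them at least $j/2$. Hence
\[
\sum_{\substack{k\le n\\ k\text{ not good}}}\frac1k
\le\frac1M\sum_{k\le n}\frac1{\sqrt k}\sum_{j=k}^{k+\lceil\sqrt k\rceil-1}|x_{j+1}-x_j|^2
\le\frac3M\sum_{j\le2n}|x_{j+1}-x_j|^2\le\frac{C\log n}M .
\]
For large $M$ there are thus infinitely many good times. So some limit point is critical, and $\lim f(x_k)$ is a critical value. Moreover, $\dist(x_k,\Crit)$ is bounded and tends to zero along good times. The upper limit of the left side of \eqref{eq:log} is therefore $O(1/M)$. Let $M\to\infty$.

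\emph{Proof of part (c).}
If all blocks rest, then $g_k\to0$ and (H1) suffices. Otherwise, apply Lemma~\ref{lem:crit} with arbitrary $s_n\to\infty$ and $\ell_n=\lceil1/\gamma_{1,s_n}\rceil$. \qed

\section{Damped motion: Theorem~\ref{thm:main} for \texorpdfstring{$\beta<1$}{beta<1}}
\label{si:damped}

The set $\Omega$ has a countable exhaustion by compact sets. So it suffices to work on the event that $\theta_t$ stays in one fixed compact set $K$. Set $G_t=0$ from the first exit from $K$ onward. This changes nothing on that event, and gives $|G_t|\le L$ for a constant $L$. We use the same reduction in Sec.~\ref{si:free}. We now fix a filter and drop its index.

\subsection{Self-normalized noise}

The rate of a filter may tend to zero arbitrarily slowly, so the usual summability conditions on step sizes are unavailable. The next lemma replaces them.

\begin{lemma}
\label{lem:noise}
Let $\gamma_t>0$ be $\cF_t$-measurable, with $\gamma_0$ deterministic. Suppose that $|G_t|\le L$ and that, for deterministic $c,C>0$,
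\begin{equation}
\label{eq:sandwich}
c|G_t|^2\le\gamma_{t+1}^{-2}-\gamma_t^{-2}\le C .
\end{equation}
Then $\inf_{t\ge1}\sqrt t\,\gamma_t>0$, and the following hold almost surely. If $\inf\gamma_t>0$, then $g_t\to0$. If $\gamma_t\to0$, then $1/\gamma_{t+1}-1/\gamma_t\to0$ and, for every $S$,
\[
\max_{\ell\le S/\gamma_s}\Big|\gamma_s\sum_{j=s}^{s+\ell-1}(G_j-g_j)\Big|\longrightarrow0\qquad(s\to\infty).
\]
\end{lemma}

\begin{proof}
The upper bound in \eqref{eq:sandwich} gives the first claim. It also gives $0\le1/\gamma_{t+1}-1/\gamma_t\le C\gamma_t$ and
\begin{equation}
\label{eq:ratio}
\gamma_j/\gamma_s=1+O(\gamma_s)\qquad\text{for } s\le j\le s+S/\gamma_s .
\end{equation}

If $\inf\gamma_t>0$, then $\sum|G_t|^2<\infty$. For uniformly bounded nonnegative adapted terms, a series and the series of conditional means converge on the same event almost surely (the conditional Borel--Cantelli lemma). Hence $\sum|g_t|^2\le\sum\E[|G_t|^2\mid\cF_t]<\infty$.

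For the last claim, put $z_t=\gamma_t^{-2}$ and $N_t=G_t-g_t$. We let $C$ change from line to line. Since $z_{t+1}\le Cz_t$,
\[
\sum_t\gamma_t^3|G_t|^2\le C\sum_tz_{t+1}^{-3/2}(z_{t+1}-z_t)\le C\int_{z_0}^\infty z^{-3/2}\,dz .
\]
This bound is deterministic, so $\E\sum_t\gamma_t^3|N_t|^2<\infty$.

Let $T_0=0$, and let $T_{i+1}$ be the first $t$ with $\sum_{T_i\le j<t}\gamma_j\ge1$. These are finite stopping times, and $\sum\gamma_j\le1+\gamma_0$ over each epoch $[T_i,T_{i+1})$. Let $Z_i$ be the largest norm of a partial sum of $\gamma_jN_j$ in epoch $i$. With sums taken over that epoch, the Burkholder--Davis--Gundy and Cauchy--Schwarz inequalities give
\[
\E Z_i^4\le C\,\E\Big(\sum\gamma_j^2|N_j|^2\Big)^2\le C\,\E\Big[\sum\gamma_j\cdot\sum\gamma_j^3|N_j|^4\Big]\le C\,\E\sum\gamma_j^3|N_j|^2 .
\]
Summing over $i$ shows that $Z_i\to0$ almost surely. A window of length $S/\gamma_s$ starting at $s$ meets at most $S+2$ epochs. By \eqref{eq:ratio}, replacing $\gamma_j$ with $\gamma_s$ on this window changes the sum by $O(\gamma_s)$.
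\end{proof}

\subsection{The schedule of a filter}

\textbf{Proof of \eqref{eq:adagrad}.}
By \eqref{eq:nld}, we have $\rho_t\ge|p_t|^2+\beta|p_{t-1}|^2$. Thus
\[
\eta^2|G_t|^2=r_t^2\,|p_t-\beta p_{t-1}|^2\le2r_t^2\rho_t\le r_{t+1}^4-r_t^4 .
\]
For the upper bound, note that $|p_t|\le\eta L\sum_{j=0}^t\beta^j/r_{t-j}\le C$, since the norms are at least $r_0$. Hence $r_{t+1}/r_{t-j}\le C(1+j)$. Inserting this in the same sum, and then in the solution of \eqref{eq:nld}, gives
\begin{equation}
\label{eq:psmall}
|p_t|\le\frac C{r_{t+1}},\qquad \rho_t\le2\sum_{j=0}^t\beta^j|p_{t-j}|^2\le\frac C{r_{t+1}^2}.
\end{equation}
So $r_{t+1}^4-r_t^4\le2r_{t+1}^2\rho_t\le C$. These constants depend only on $\eta,\beta,L,r_0$. Therefore $\gamma_t=\eta/((1-\beta)r_t^2)$ satisfies \eqref{eq:sandwich}.

\textbf{Angular steps.}
We have $|\theta_{t+1}-\theta_t|\le2|p_t|/r_{t+1}$, which is $O(\gamma_t)$ by \eqref{eq:psmall}. Also,
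\[
|\theta_{t+1}-\theta_t|^2\le4\rho_t/r_{t+1}^2\le4\log(r_{t+1}^2/r_t^2).
\]
The angular steps thus tend to zero whether or not $r_t$ is bounded. Together with \eqref{eq:oracle} and the closed graph of $D$, this gives (H1) for $x_t=\theta_t$. Since $r_n^4=O(n)$, it also gives $\sum_{t\le n}|\theta_{t+1}-\theta_t|^2=O(\log n)$.

\textbf{Tracking.}
If $r_t$ is bounded, the filter is resting by Lemma~\ref{lem:noise}. Suppose that $r_t\to\infty$, and let $s\le t\le s+S/\gamma_s$. Summing \eqref{eq:sgd} gives
\[
(1-\beta)(q_t-q_s)+\beta(p_{t-1}-p_{s-1})=-\eta\sum_{j=s}^{t-1}G_j/r_j .
\]
Divide by $(1-\beta)r_s$. By \eqref{eq:ratio}, $r_j/r_s=1+O(\gamma_s)$ on this window. With \eqref{eq:psmall} we obtain
\[
\theta_t-\theta_s=-\gamma_s\sum_{j=s}^{t-1}G_j+O(\gamma_s).
\]
Lemma~\ref{lem:noise} lets us replace $G_j$ with $g_j$. So the filter is annealing, and (H2) holds.

Theorem~\ref{thm:scales}(a,b) now gives (i) and (ii). If the ratios of the norms are bounded, then all filters rest or all anneal at comparable rates. Theorem~\ref{thm:scales}(c) then gives (iii). \qed

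\subsection{Proof of Corollary~\ref{cor:ada}}
Localize as above and treat each coordinate as a block. The rate $\gamma_t=\eta(\epsilon+\sum_{j<t}G_j^2)^{-1/2}$ satisfies \eqref{eq:sandwich}, and $x_{t+1}-x_t=-\gamma_{t+1}G_t$. These steps tend to zero, because $\gamma_t\to0$ or $G_t\to0$. Their squares are at most $\eta^2\log(\gamma_t^2/\gamma_{t+1}^2)$, so the first $n$ squares sum to $O(\log n)$. Lemma~\ref{lem:noise} and \eqref{eq:ratio} give (H2). Apply Theorem~\ref{thm:scales}(a,b). \qed

\section{Frictionless motion: Theorem~\ref{thm:main} for \texorpdfstring{$\beta=1$}{beta=1}}
\label{si:free}

We apply Theorem~\ref{thm:scales} in logarithmic time, to
\[
x_k=\theta_{2^k},\qquad \tilde g_k=\frac1{\log2}\sum_{2^k\le t<2^{k+1}}\frac{g_t}t .
\]
The martingale $\sum_t(G_t-g_t)/t$ is bounded in $L^2$, so it converges almost surely. Fix such a path and one filter. Constants may now depend on the path.

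\textbf{Radial and angular laws.}
Put $\nu_t=r_{t+1}-r_t$ and $\delta_t=|\theta_{t+1}-\theta_t|$. The update reads $q_{t+1}+q_{t-1}=2q_t-\eta G_t/r_t$. Its inner product with $\theta_t$ gives
\begin{equation}
\label{eq:radial}
\nu_t-\nu_{t-1}=\tfrac12\big(r_{t+1}\delta_t^2+r_{t-1}\delta_{t-1}^2\big),\qquad\nu_{-1}=0 .
\end{equation}
It also gives $\langle q_{t+1},\theta_t\rangle\ge2r_t-r_{t-1}>0$, so consecutive directions form an acute angle.

Let $M_t=|q_t\wedge q_{t+1}|$ be the area of the parallelogram spanned by $q_t$ and $q_{t+1}$. The wedge product of the update with $q_t$ gives $|M_t-M_{t-1}|\le\eta L$. Since the angle is acute,
\begin{equation}
\label{eq:angular}
M_t\le r_tr_{t+1}\delta_t\le\sqrt2\,M_t\le Ct\qquad(t\ge1).
\end{equation}
We will also use the identities
\begin{equation}
\label{eq:velocity}
p_t=\nu_t\theta_t+r_{t+1}(\theta_{t+1}-\theta_t),\qquad p_t-p_s=-\eta\sum_{s<j\le t}\frac{G_j}{jR_j},\qquad\text{where } R_t=\frac{r_t}t .
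\end{equation}
By \eqref{eq:radial}, $\nu_t$ increases to a limit $\nu_\infty\in[0,\infty]$. Therefore $R_t\to\nu_\infty$. There are three cases.

\textbf{Case $\nu_\infty=0$.}
The filter never moves, so $G_t=0$ for all $t$. Convergence of the martingale gives $\tilde g_k\to0$, and the filter is resting.

\textbf{Case $0<\nu_\infty<\infty$.}
By \eqref{eq:radial}, $\sum t\delta_t^2<\infty$. The Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:cs}
\Big(\sum_{2^k\le t<2^{k+1}}\delta_t\Big)^2\le\sum_{2^k\le t<2^{k+1}}t\delta_t^2 .
\end{equation}
So the angular path lengths over the dyadic windows are square summable.

By \eqref{eq:angular}, $\sum M_t^2/t^3<\infty$. This forces $M_t=o(t)$. Indeed, $M_t$ has bounded increments, so each time with $M_t\ge\varepsilon t$ is followed by a stretch that contributes a fixed positive amount to the sum. Thus $r_{t+1}\delta_t\to0$. The first identity in \eqref{eq:velocity} now gives $p_{2^{k+1}}-p_{2^k}\to0$. The second identity and convergence of the martingale give $\tilde g_k\to0$. The filter is again resting.

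\textbf{Case $\nu_\infty=\infty$.}
Here $\inf_{t\ge1}R_t>0$. By \eqref{eq:radial} and \eqref{eq:angular}, we have $t(\nu_t-\nu_{t-1})\le C/R_{t-1}^3$ for $t\ge2$. The identity $t\nu_t-r_t=-r_0+\sum_{j=1}^tj(\nu_j-\nu_{j-1})$ then yields
\begin{equation}
\label{eq:lag}
|\nu_t-R_t|\le\frac Ct\Big(1+\sum_{1\le j<t}R_j^{-3}\Big)\le C .
\end{equation}
Since $R_{t+1}-R_t=(\nu_t-R_t)/(t+1)$, it follows that $R_t/R_j\le1+C\log(t/j)$ for $1\le j\le t$. Insert this in \eqref{eq:lag}, and use $\sum_{j\le t}(1+\log(t/j))^3=O(t)$. We obtain
\begin{equation}
\label{eq:freelaw}
|\nu_t-R_t|\le C/R_t^3,\qquad |R_{t+1}^4-R_t^4|\le C/t .
\end{equation}

Set $\gamma_k=\eta\log2/R_{2^k}^2$. By \eqref{eq:freelaw}, $R^4$ changes by $O(1)$ over each dyadic window. Hence $\gamma_k\to0$, $1/\gamma_{k+1}-1/\gamma_k\to0$, and $\inf_{k\ge1}\sqrt k\,\gamma_k>0$.

Let $s=2^k$, and let $t\ge s$ lie within $S/\gamma_k$ dyadic windows of $s$. Then $R_t/R_s=1+O(\gamma_k)$. Equations \eqref{eq:angular}, \eqref{eq:velocity} and \eqref{eq:freelaw} give $p_t=R_t\theta_t+O(1/R_t)$. Dividing the second identity in \eqref{eq:velocity} by $R_s$, we find
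\[
\theta_t-\theta_s=-\frac\eta{R_s^2}\sum_{s<j\le t}\frac{G_j}j+O(\gamma_k).
\]
Convergence of the martingale turns this into \eqref{eq:track} for $x_k$ and $\tilde g_k$. So the filter is annealing.

By \eqref{eq:angular}, $\delta_t\le C/(tR_t^2)$. The angular path length over the $k$th dyadic window is therefore $O(\gamma_k)$. Finally, \eqref{eq:radial} and \eqref{eq:lag} give $t\delta_t^2\le C(\nu_t-\nu_{t-1})/\nu_t$ for large $t$. Since $\nu_{2^n}=O(n)$, inequality \eqref{eq:cs} shows that this filter contributes $O(\log n)$ to $\sum_{k\le n}|x_{k+1}-x_k|^2$.

\textbf{Conclusion.}
In all three cases, $\theta_t-x_k\to0$ uniformly over the $k$th dyadic window. Thus $\tilde g_k$ is within $o(1)$ of a convex combination of values of $D$ at points within $o(1)$ of $x_k$. Since $D$ is locally bounded, with closed graph and convex values, (H1) follows. We have also verified (H2) and the hypotheses of Theorem~\ref{thm:scales}(b). This proves (ii). It proves (i) as well, because $f(\theta_t)-f(x_k)\to0$ over these windows.

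If the ratios of the norms are bounded, then all filters rest or all anneal at comparable rates. Theorem~\ref{thm:scales}(c) then gives (iii). \qed

\section{Proof of Proposition~\ref{prop:sharp}}

(a) For $0<\varphi<\pi/2$, one step maps $\pm\varphi$ to $\pm(\varphi-\arctan(\eta\cos\varphi))$. The equation $\tan2\varphi=\eta\cos\varphi$ has a root $\varphi_*\in(0,\pi/4)$. The run started there alternates between $\pm\varphi_*$. Its loss is $\sin\varphi_*\in(0,1)$, whereas the critical values are $0$ and $1$.

(b) Identity \eqref{eq:nld} holds for every $\beta\ge0$, so $r_t\ge1$. The series $w(\eta)=\sum_{j\ge0}\beta^{-j}G_j/r_j$ therefore converges. Solving the update gives $\beta^{-t}p_t\to-\eta w(\eta)$, and hence $\beta^{-t}q_t\to-\eta w(\eta)/(\beta-1)$.

As $\eta\to0$, each fixed iterate tends to $q_0$. By dominated convergence, $w(\eta)\to\beta G_0/(\beta-1)\ne0$. For small $\eta$, the direction thus converges to a point near $-G_0/|G_0|$, which has angle $3\pi/4$. The limiting loss is near $-1/\sqrt2$, whereas the critical values are $\pm1$. \qed

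\end{document}
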